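# Optimal bounds for testing monotonicity of distributions over partial orders

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many samples are needed to test whether a distribution is monotone with respect to a directed perfect matching with $n$ edges. For every sufficiently small distance $\epsilon$, the answer is
$$\Theta\left(\frac{n}{\epsilon\log n}+\frac{n}{\epsilon^2\log^3 n}\right).$$
This strengthens the $n^{1-o(1)}$ lower bound of Bhattacharyya, Fischer, Rubinfeld and Valiant. It also improves both the later lower bound $\Omega(n\log^2(1/\epsilon)/\log n)$ and the upper bound $O(n/(\epsilon^2\log n))$ of Aliakbarpour et al. We then show that, for fixed $\epsilon$, monotonicity with respect to *every* poset on $n$ elements can be tested with $O(n/\log n)$ samples. Thus, at small constant distance, no poset is harder than the matching by more than a constant factor.

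## 1 Introduction

A distribution $\mathsf p$ on a poset $P=(V,\preceq)$ is *monotone* if $\mathsf p(u)\le \mathsf p(v)$ whenever $u\preceq v$. A tester knows $P$, receives independent samples from $\mathsf p$, and must tell monotone distributions from those at $L_1$ distance at least $\epsilon$ from every monotone distribution. Learning $\mathsf p$ solves this problem with $O(|V|/\epsilon^2)$ samples.

Bhattacharyya, Fischer, Rubinfeld and Valiant [BFRV10] discovered that little can be saved over learning even when $P$ is a matching. Their theorem raises two questions. Exactly how hard is the matching? Can a more complicated poset be harder? We answer the first up to absolute constants, and the second for constant $\epsilon$.

### 1.1 Previous Work

The problem was introduced in [BKR04]. For a total order and constant $\epsilon$, its sample complexity is $\Theta(\sqrt n)$ [BKR04, ADK15]. The main theorem of [BFRV10] is a lower bound of $n/2^{O(\sqrt{\log n})}$ for the matching.

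The closest work to ours is that of Aliakbarpour, Gouleakis, Peebles, Rubinfeld and Yodpinyanee [AGP+19]. For the matching they prove the bounds $\Omega(n\log^2(1/\epsilon)/\log n)$ and $O(n/(\epsilon^2\log n))$. They also test bipartite posets of maximum degree $\Delta$ with $O(\Delta^3n/(\epsilon^2\log n))$ samples. Their bound for arbitrary posets remains $O(n/\epsilon^2)$.

Moment matching has been used for other properties defined by inequalities. Cheng, Kane and Zheng [CKZ23] give a general construction, with polylogarithmic losses, and apply it to grids and to log-concavity. Gaussian analogues appear in [JN02, BCG17]. On the algorithmic side, Wu and Yang [WY19] use Chebyshev polynomials to estimate support size. Ferreira Pinto and Harms [FH24] and Wang [Wan26] use them to test it, the latter with $O(n/(\epsilon\log n))$ samples.

### 1.2 Our Results and Techniques

**The matching poset.** Theorems 3 and 7 give the bound in the abstract. Its two terms cross at $\epsilon\approx1/\log^2 n$. For example, at $\epsilon=1/\log n$ the complexity is $\Theta(n)$, whereas [AGP+19] place it between $n(\log\log n)^2/\log n$ and $n\log n$.

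The lower bound uses two random variables with $k$ equal moments. One is nonnegative, the other equals $-1$ with constant probability, and both have bounded mean although they range up to $k^2$. The tester applies a Chebyshev polynomial to the expected *sign* of the difference between the counts at the two ends of an edge.

**Arbitrary posets.** Theorem 9 gives a tester with $O_\epsilon(n/\log n)$ samples for every poset. The difficulty is that a violated pair can be hidden among many satisfied pairs at the same element. We use the fact that, under monotonicity, the mass of an element is at most any average of masses above it. An element with many successors therefore has its mass confined to a short interval, and polynomials of low degree can read that mass.

When the number of successors is moderate, this saving just pays for a polynomial that computes an OR over the candidate pairs. Our OR polynomial is an analytic counterpart of quantum search with bounded-error and variable-time inputs [HMW03, Amb06], and it borrows the idea of the purifier of [BJY23, BJ25].

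When the number of successors is large, we locate violations by repeatedly cutting the comparability graph into smaller blocks. This step combines covariance reduction by conditioning [BRS11, EM22] with the random-walk trace argument of Arora, Barak and Steurer [ABS10].

### 1.3 Preliminaries

**Definition 1** *An $\epsilon$-tester for $P$ accepts every monotone distribution with probability at least $2/3$. It rejects, with probability at least $2/3$, every distribution that is $\epsilon$-far from monotone in $L_1$ distance.*

We count only samples, and $n$ is sufficiently large throughout. The matching poset $M_n$ has elements $u_i,v_i$ and relations $u_i\prec v_i$ for $i\in[n]$.

A *matching in $P$* is a set of disjoint pairs $u\prec v$. Its *violation* is $\sum(\mathsf p(u)-\mathsf p(v))_+$, which is a lower bound on the distance to monotonicity. On $M_n$ the violation of the full matching equals the distance, as one sees by averaging the ends of each violated edge. For general posets we use the following.

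**Theorem 2 (from Theorem 6.2 in [AGP+19])** *If $\mathsf p$ is $\epsilon$-far from monotone with respect to $P$, then some matching in $P$ has violation at least $\epsilon/4$.*

A *Poisson sample with means $m\mathsf p(v)$* consists of $\mathrm{Poi}(m)$ samples. Its counts are independent, with laws $\mathrm{Poi}(m\mathsf p(v))$. We write $T_k$ for the Chebyshev polynomial of degree $k$. The *norm* $\|Q\|$ of a polynomial is the sum of the absolute values of its coefficients. It is submultiplicative.

## 2 Lower Bounds

### 2.1 The matching at every distance

**Theorem 3** *There are absolute constants $c,\epsilon_0,n_0>0$ such that, for all $n\ge n_0$ and $0<\epsilon\le\epsilon_0$, every $\epsilon$-tester for $M_n$ uses at least*
$$c\left(\frac{n}{\epsilon\log n}+\frac{n}{\epsilon^2\log^3 n}\right)$$
*samples.*

**Proof** We begin with the two random variables.

**Lemma 4** *There is a constant $C_0$ such that for every $k\ge2$ there are random variables $\Delta_{\rm yes}\in[0,k^2]$ and $\Delta_{\rm no}\in[-1,k^2]$ with the following properties. Their first $k$ moments agree, both have expected absolute value at most $C_0$, and $\Pr[\Delta_{\rm no}=-1]\ge1/C_0$.*

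**Proof** Interpolate at the nodes $\{0,1,4,\dots,k^2\}\cup\{2\}$. Every polynomial $q$ of degree at most $k$ satisfies
$$q(-1)=\sum_z c_zq(z),\qquad c_z=\prod_{z'\ne z}\frac{-1-z'}{z-z'}.$$
Let $\Pi=\prod_{i=1}^k(1+i^{-2})<4$. Then $|c_0|=3\Pi/2$. For $1\le j\le k$, the identity $\prod_{0\le i\le k,\,i\ne j}|j^2-i^2|=(k-j)!(k+j)!/2$ gives
$$|c_{j^2}|=\frac{3}{|j^2-2|}\cdot\frac{2\Pi}{1+j^2}\cdot\frac{k!^2}{(k-j)!(k+j)!}=O(j^{-4}).$$
Since $\sum c_z=1$, also $c_2=O(1)$. Hence $\sum|c_z|(1+z)=O(1)$.

Put $s=\sum(c_z)_+=1+\sum(-c_z)_+$. Let $\Delta_{\rm yes}=z$ with probability $(c_z)_+/s$. Let $\Delta_{\rm no}=z$ with probability $(-c_z)_+/s$, and $\Delta_{\rm no}=-1$ with probability $1/s$. The interpolation formula says that the moments agree. ■

The next lemma combines two standard estimates (see [WY19, JHW18]).

**Lemma 5** *Let $U,U'\in[0,R]$ have the same first $k$ moments, and let $\lambda_0>0$. If $\min(2R,R^2/\lambda_0)\le k/(2e)$, then the mixtures $\mathrm{Poi}(\lambda_0+U)$ and $\mathrm{Poi}(\lambda_0+U')$ are within $2^{-k/2}$ in $L_1$.*

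**Proof** Let $\nu$ be the difference of the mixtures, and let $m_j=\mathbb EU^j-\mathbb EU'^j$. Then $|m_j|\le R^j$, and $m_j=0$ for $j\le k$. Write $p_\lambda$ for the Poisson mass function and $S$ for the shift operator. From $p_{\lambda_0+u}=e^{u(S-I)}p_{\lambda_0}$ we get $\|\nu\|_1\le\sum_{j>k}(2R)^j/j!$.

Next, $\sum_xp_{\lambda_0+u}(x)p_{\lambda_0+v}(x)/p_{\lambda_0}(x)=e^{uv/\lambda_0}$. By Cauchy–Schwarz,
$$\|\nu\|_1^2\le\sum_x\frac{\nu(x)^2}{p_{\lambda_0}(x)}=\sum_j\frac{m_j^2}{j!\,\lambda_0^j}\le\sum_{j>k}\frac{(R^2/\lambda_0)^j}{j!}.$$
Finally, $\sum_{j>k}(k/2e)^j/j!\le2^{-k}$. ■

Let $k=\lceil2\log_2(4n)\rceil$ and $a=C_1\epsilon$, where $C_1$ is a large constant and $\epsilon_0=1/(2C_1)$. Draw $\Delta_1,\dots,\Delta_n$ independently, either all from $\Delta_{\rm yes}$ or all from $\Delta_{\rm no}$. Give $u_i$ weight $1$ and $v_i$ weight $1+a\Delta_i$. Let $\mathsf p$ be these weights divided by their sum $W\ge n$.

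In the first case $\mathsf p$ is monotone. In the second case, with probability at least $0.98$, we have $W\le(2+50C_0)n$ and at least $n/(2C_0)$ of the $\Delta_i$ equal $-1$. This follows from the inequalities of Markov and Chebyshev. The violation is then at least $an/(2C_0W)\ge\epsilon$.

Suppose a tester uses $m$ samples, and put $\lambda=100m/n$. Take independent Poisson counts whose means are $\lambda$ times the weights. In random order they form $\mathrm{Poi}(\lambda W)$ samples from $\mathsf p$, and this number is at least $m$ with probability at least $0.99$. So the count vectors of the two cases have total variation distance greater than $1/4$.

The counts at the $u_i$ have the same law in both cases. The counts at the $v_i$ are independent mixtures as in Lemma 5, with
$$\lambda_0=\lambda(1-a)\ge\lambda/2,\qquad U=\lambda a(1+\Delta_i),\qquad R=2\lambda ak^2.$$
If the hypothesis of that lemma held, the total variation distance would be at most $n2^{-k/2}/2\le1/8$. Therefore both $2R$ and $R^2/\lambda_0$ exceed $k/(2e)$. This gives $\lambda=\Omega(1/(\epsilon k))$ and $\lambda=\Omega(1/(\epsilon^2k^3))$. ■

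### 2.2 Applications to other posets

**Corollary 6** *Fix $d$. Suppose an $n$-element poset has an up-set that is a disjoint union of $\Omega(n)$ outward-directed stars with degrees in $[1,d]$. Then the bound of Theorem 3 holds for it, up to a constant factor, for $\epsilon\le\epsilon_0/d$.*

**Proof** The reductions in Lemma 12 and Corollary 13 of [BFRV10] embed a matching with one edge per star. They use one sample per sample, preserve monotonicity, and reduce the distance by a factor of at most $d$. ■

## 3 A tester for the matching via Chebyshev polynomials

**Theorem 7** *For all $n\ge n_0$ and $\epsilon\in(0,1)$, there is an $\epsilon$-tester for $M_n$ that uses $O\big(\frac{n}{\epsilon\log n}+\frac{n}{\epsilon^2\log^3 n}\big)$ samples. The constants are absolute.*

**Proof** For independent $X\sim\mathrm{Poi}(\theta)$ and $X'\sim\mathrm{Poi}(\theta')$, let $\mu(\theta,\theta')=\mathbb E\,\mathrm{sign}(X-X')$, with $\mathrm{sign}(0)=0$.

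**Lemma 8** *If $\theta\le\theta'$ then $\mu\le0$. Otherwise $\mu\ge c\min\big(1,(\theta-\theta')/\sqrt{1+\theta'}\big)$, for an absolute constant $c>0$.*

**Proof** We have $\mu(\theta',\theta')=0$, and
$$\frac{\partial\mu}{\partial\theta}=\Pr[X-X'\in\{0,-1\}]\ge\Pr[X=X']=e^{-(\sqrt\theta-\sqrt{\theta'})^2}\sum_j\Pr[\mathrm{Poi}(\sqrt{\theta\theta'})=j]^2 .$$
For $\theta'<\theta\le\theta'+\sqrt{1+\theta'}$ we have $(\sqrt\theta-\sqrt{\theta'})^2\le(\theta-\theta')^2/\theta\le1$. In this range the last Poisson law has half its mass on $O(\sqrt{1+\theta'})$ values, so the sum of squares is $\Omega(1/\sqrt{1+\theta'})$. Integrating in $\theta$ proves the lemma. ■

Let $k=\lfloor(\ln n)/10\rfloor$ and $b=C\big(\frac n{\epsilon k^2}+\frac n{\epsilon^2k^4}\big)$, for a large constant $C$. A *batch* consists of $\mathrm{Poi}(b)$ samples. Each batch gives edge $i$ a sign with mean $\mu_i=\mu(b\mathsf p(u_i),b\mathsf p(v_i))$, independently across edges. Write $Q(z)=T_k(1+z)-1=\sum_{j=1}^kq_jz^j$. The tester is as follows.

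1. Take $\lceil C\ln n\rceil$ batches. Reject if the average sign of some edge exceeds $c/2$.
2. Take $k$ new batches, and let $s_{i,1},\dots,s_{i,k}$ be the signs of edge $i$.
3. Reject if $Z=\sum_i\sum_jq_js_{i,1}\cdots s_{i,j}$ exceeds $n/2$. Otherwise accept.

All roots of $T_k(1+z)$ are negative, so $q_j\ge0$. Moreover $q_1=k^2$, $q_2=k^2(k^2-1)/6\ge k^4/8$, and $\sum q_j\le T_k(2)\le4^k\le n^{0.14}$. Thus $\mathbb EZ=\sum_iQ(\mu_i)$ and $\mathrm{Var}\,Z\le n^{1.28}$.

If $\mathsf p$ is monotone, then every $\mu_i$ lies in $[-1,0]$, where $-2\le Q\le0$. By the inequalities of Hoeffding and Chebyshev, the tester accepts with probability $1-o(1)$.

Now let $\mathsf p$ be $\epsilon$-far. If some $\mu_i\ge c$, step 1 rejects with probability $1-o(1)$. Otherwise, Lemma 8 and Cauchy–Schwarz give
$$c\epsilon b\le\sum_i(\mu_i)_+\sqrt{1+b\mathsf p(v_i)}\le\sum_i(\mu_i)_++\Big(b\sum_i(\mu_i)_+^2\Big)^{1/2}.$$
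So $\sum(\mu_i)_+\ge c\epsilon b/2$ or $\sum(\mu_i)_+^2\ge c^2\epsilon^2b/4$. In either case,
$$\mathbb EZ\ge k^2\sum(\mu_i)_++\frac{k^4}8\sum(\mu_i)_+^2-2n\ge n,$$
and step 3 rejects with probability $1-o(1)$.

The expected number of samples is $O(b\log n)$. Stopping at ten times the expectation adds at most $1/10$ to the error. ■

## 4 A tester for every poset via localization

**Theorem 9** *For every $\epsilon\in(0,1)$ there is a constant $C_\epsilon$ such that every poset on $n$ elements has an $\epsilon$-tester using at most $C_\epsilon\,n/\log n$ samples.*

Section 4.1 reduces the theorem to violations at a single scale. Sections 4.2 and 4.3 prove the general tools, and Sections 4.4 and 4.5 build the test for one scale. Put $L=\ln n$, $\gamma=\epsilon/16$ and $x_v=n\mathsf p(v)$.

### 4.1 Reduction to one scale

Let $\kappa\le\gamma$ be a small positive constant, depending only on $\gamma$, that is fixed in the proof below.

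**Definition 10** *For $t\ge\gamma$, write $y=x/t$ and $\delta=\kappa/(1+t)^2$. The distribution is* $t$-bad *if there is a matching $M$ in $P$ whose pairs $u\prec v$ all satisfy $y_u\ge1+\gamma$ and $y_v\le1$, and for which*
$$|M|\ge\delta n,\qquad |M|\ge\kappa\sum_v\min(1,y_v^2).$$

**Lemma 11** *For $\gamma\le t\le L^3$ there is a test, using $O_\epsilon(n/(\sqrt t\,L))$ samples in expectation, that accepts monotone distributions and rejects $t$-bad ones, each with probability at least $2/3$.*

**Proof of Theorem 9 from Lemma 11** First take a Poisson sample $X$ with means $x_v/L$. By Chernoff bounds, with probability $1-o(1)$,
$$|LX_v-x_v|\le L^{-1/4}\max(x_v,L^3)\quad\text{for all }v.$$
Reject if no monotone vector, put in place of $x$, satisfies these inequalities. With probability $1-o(1)$, this step passes a monotone distribution and rejects one that has a pair $u\prec v$ with $x_u\ge\max(L^3,(1+\gamma)x_v)$.

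Next let $t_j=\gamma(1+\gamma)^j$ for $j\ge0$. For each $t_j\le L^3$, take the majority of $O(j+1)$ runs of Lemma 11, so that the error is at most $2^{-j}/20$. Reject if any majority rejects. Since $\sum(j+1)/\sqrt{t_j}$ converges, the expected number of samples is $O_\epsilon(n/L)$. Stop if twenty times this bound is exceeded.

It remains to show that an $\epsilon$-far distribution with no pair as above is $t_j$-bad for some $t_j\le L^3$. Theorem 2 gives a matching of violated pairs with $\sum(x_u-x_v)\ge4\gamma n$. Let $M^{(j)}$ consist of its pairs with $[t_j,t_{j+1}]\subseteq[x_v,x_u]$. The grid intervals contained in $[x_v,x_u]$ cover all of it except a length of at most $\gamma+2\gamma x_u$. Hence $\sum_j\gamma t_j|M^{(j)}|\ge\gamma n$.

On the other hand, summing geometric series gives
$$\sum_jt_j\Big(\frac n{(1+t_j)^2}+\sum_v\min(1,x_v^2/t_j^2)\Big)=O_\gamma(n).$$
So, for small enough $\kappa$, some $M^{(j)}$ satisfies Definition 10. It is nonempty, and therefore $t_j\le L^3$. ■

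### 4.2 A polynomial for the OR of inexact inputs

**Lemma 12** *Let $d_1,\dots,d_k,T$ be positive integers, and let $g,\zeta\in(0,1/2]$. Give the variable $b_i$ weight $d_i$. There is a real polynomial $Q(b_1,\dots,b_k)$, with weighted degree $O(T\ln(1/\zeta))$ and norm $e^{O(T\ln(1/\zeta))}$, such that on $(-1,1]^k$:*

1. *$|Q|\le1$;*
2. *$Q\ge1/2-\zeta$ if some $b_i\ge g$;*
3. *$|Q|\le\zeta+\sum_id_i^2/(gT)^2$ if every $b_i\le-g$.*

*The implied constants are absolute.*

**Proof** For complex $|w|<1$, put $s=(1+w)/(1-w)$, so that $\mathrm{Re}\,s>0$. Define
$$\Psi_b(w)=\frac{bs+\sqrt{1-b^2+b^2s^2}}{1+b}.$$
The radicand is a convex combination of $1$ and $s^2$, so it avoids $(-\infty,0]$. We take the principal root.

For $b\ge0$ it is clear that $\mathrm{Re}\,\Psi_b>0$. The identity $\Psi_b\Psi_{-b}=1$ extends this to $-1<b<0$. For $w\in[0,1)$, the value $\Psi_b(w)$ is positive. It is at least $bs$ when $b\ge0$, and hence at most $1/(|b|s)$ when $b<0$.

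Expand the numerator in $w$, using $s^2-1=4w/(1-w)^2$. Its constant term is $1+b$. For $j\ge1$, the coefficient of $w^j$ is a polynomial in $b$ of degree at most $2j$ and norm $e^{O(j)}$. The numerator vanishes identically at $b=-1$, so all these coefficients are divisible by $1+b$. This division multiplies the norm by at most the degree. Thus $\Psi_b(0)=1$, and the coefficient of $w^j$ in $\Psi_b$ is a polynomial of degree at most $2j$ and norm at most $C^j$.

Let $r=e^{-1/T}$ and $s_i=(1+r^{d_i})/(1-r^{d_i})\ge2T/d_i$. Set
$$S(z)=\sum_i\frac{\Psi_{b_i}(z^{d_i})}{gs_i},\qquad H(z)=\frac{S(z)}{1+S(z)}=\sum_jH_jz^j.$$
Since $\mathrm{Re}\,S>0$, we have $|H|\le1$ on the unit disk. If some $b_i\ge g$, then $S(r)\ge1$ and $H(r)\ge1/2$. If every $b_i\le-g$, then $0\le H(r)\le S(r)\le\sum_i(gs_i)^{-2}$.

The number $S_0=S(0)$ does not depend on $b$. Write $S=S_0(1+R)$, where $R$ is a convex combination of the series $\Psi_{b_i}(z^{d_i})-1$. Then
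$$H=1-\frac1{1+S_0}\sum_{l\ge0}\Big(\frac{-S_0R}{1+S_0}\Big)^l.$$
The series $R$ has no constant term, and an integer $j$ has at most $2^j$ compositions. So $H_j$ is a polynomial in $b$ of weighted degree at most $2j$ and norm at most $(2C)^j$.

Let $\sigma_j=\sum_{l\le j}(1-\frac l{j+1})H_l$. Positivity of the Fejér kernel gives $|\sigma_j|\le1$. Also,
$$H(r)=\sum_{j\ge0}(1-r)^2(j+1)r^j\sigma_j,$$
and the weights in this sum add up to $1$. The weights with $j\ge J$ add up to at most $e^{-J/T}(1+J/T)$, which is at most $\zeta$ for some $J=O(T\ln(1/\zeta))$. Take $Q$ to be the sum over $j<J$. ■

### 4.3 Locating a hidden matching

In this subsection, $G$ is a known bipartite graph with sides $U,V$ and $h$ vertices. A vector $f\in[0,\infty)^U$ and a set $Z\subseteq V$ are unknown. An edge $uv$ is *$\theta$-good* if $f_u\ge\theta$ and $v\in Z$.

We receive independent, identically distributed *observations*. These are random vectors with values in a known finite set, with mean $f$, and with covariance matrix of operator norm at most a known $\Lambda\ge1$. The set $Z$ is never observed.

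**Lemma 13** *There is an absolute constant $C$ for which the following holds. Let $0<\eta\le\kappa_0\le1/2$, let $k\ge1$ be an integer, and put $\eta'=\eta^{Ck}$. There is a randomized algorithm that uses at most $\eta^{-C}$ observations and partitions the vertices into blocks of size at most $\eta^{-C}\Lambda^{1+1/k}$, with the following guarantee.*

*Suppose that $\|f\|_2^2\le h/\eta$, and that some matching $M$ of $1$-good edges satisfies*
$$|M|\ge\eta h,\qquad|M|\ge\kappa_0\Big(\sum_u\min(1,\sqrt{f_u})+|V\setminus Z|\Big).$$
*Call a block $S$* rich *if it contains a matching of at least $\eta'|S|$ edges that are $\kappa_0^{16}$-good. Then, with probability at least $\eta'$, the rich blocks cover at least $\eta'h$ vertices.*

**Proof** The *value* of a partition is the largest size of a $\kappa_0^{16}$-good matching whose edges lie inside blocks. It is at most $\eta'h$ plus the number of vertices in rich blocks. So it suffices to achieve expected value $3\eta'h$.

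There are finitely many deterministic algorithms with the stated bounds. By the minimax theorem, we may therefore assume that the instance is drawn from a known, finitely supported prior on instances satisfying the hypothesis. An instance includes $M$ and the law of the observations.

Put $\omega=\eta^4/1024$ and $\phi=\omega^{2k+2}/8$. Let $j$ be the least positive integer with $\omega^{-2j}\ge\Lambda^{1/k}$. Our blocks will have size at most
$$s=200\Lambda\omega^{-2j}\le200\,\omega^{-2}\Lambda^{1+1/k}.$$

*Step 1: reducing the covariance.* Let $\Sigma_i$ be the posterior covariance of $f$ after $i$ observations. Let $\Pi_i$ project onto its eigenvectors with eigenvalue above $2\Lambda$. Estimate $\Pi_if$ by the projection of the next observation, and $(I-\Pi_i)f$ by its current posterior mean. The mean squared error is at most
$$\Lambda\operatorname{rank}\Pi_i+\operatorname{tr}(I-\Pi_i)\Sigma_i\le\operatorname{tr}\Sigma_i-\tfrac12\operatorname{tr}\Pi_i\Sigma_i.$$
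The new posterior mean does at least as well. Hence $\sum_i\mathbb E\operatorname{tr}\Pi_i\Sigma_i\le2\operatorname{tr}\Sigma_0\le2h/\eta$.

By Markov's inequality there is an $i<\lceil4/\omega^2\rceil$ such that, with probability at least $1/2$,
$$\eta\operatorname{tr}\Pi_i\Sigma_i\le\omega^2h.\tag{1}$$
Take $i$ observations, and suppose that (1) holds. From now on, probabilities and expectations refer to the posterior. It suffices to find a partition of expected value $\eta^{O(k)}h$. Vertices that we do not place in a block become singletons.

*Step 2: either good edges are predictable, or covariances are large.* Let $w_{uv}=\Pr[uv\in M]$ and $d_u=\Pr[u\text{ is covered by }M]$. Set to zero the weights at

- every $u$ with $d_u<\eta/4$ or $d_u<\frac{\kappa_0}4\mathbb E\min(1,\sqrt{f_u})$;
- every $v$ with $\Pr[v\in Z]<\kappa_0/8$.

The weight at such a $v$ is at most $\frac{\kappa_0}4\Pr[v\notin Z]$. By the two bounds on $|M|$, at most half the weight is lost. So $w$ remains a fractional matching, of total weight at least $\eta h/2$.

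Let $g_v=\mathbf 1[v\in Z]$, and let $I_{uv}$ indicate that $uv$ is $\kappa_0^{16}$-good. On a surviving edge, $\mathbb Ef_u\,\mathbb Eg_v\ge\kappa_0d_u/8$, while
$$\mathbb E\big[f_u\mathbf 1[f_u<\kappa_0^{16}]\big]\le\kappa_0^8\,\mathbb E\min(1,\sqrt{f_u})\le\kappa_0d_u/16.$$
Hence $-\mathrm{Cov}(f_u,g_v)\ge\eta^2/64-\mathbb E[f_uI_{uv}]$. With $Y=\sum w_{uv}\mathbb EI_{uv}$, Cauchy–Schwarz gives
$$-\sum w_{uv}\mathrm{Cov}(f_u,g_v)\ge\eta^3h/128-\sqrt{Yh/\eta}.$$

Suppose $Y\ge\eta^7h/2^{16}$. Since $G$ is bipartite, $w$ is a convex combination of matchings, and one of them has at least $Y$ good edges in expectation. We use its edges as blocks and are done.

Otherwise, view $w$ as a symmetric $h\times h$ matrix. Its row sums, and hence its operator norm, are at most $1$. Put $\xi=\sqrt\eta(f-\mathbb Ef)$ and $\chi=g-\mathbb Eg$, both extended by zero. Then
$$\mathbb E\|\xi\|_2^2\le h,\qquad\|\chi\|_\infty\le1,\qquad|\mathbb E\langle\chi,w\xi\rangle|\ge4\omega h.\tag{2}$$

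*Step 3: extracting blocks.* Take a maximal family of disjoint nonempty sets $S$ with $|S|\le s$ and $\sum_{a,b\in S}w_{ab}\ge\phi|S|$. If they cover at least $\omega^2h$ vertices, we use them as blocks, and the expected value is at least $\phi\omega^2h/2$. We show that the opposite case is impossible.

In that case, let $w'$ be $w$ with the covered rows and columns set to zero. The deleted edges have total weight at most $\omega^2h$. By Cauchy–Schwarz, deleting them changes the last expression in (2) by at most $\omega h$. By (1), replacing $\xi$ with $\xi'=(I-\Pi_i)\xi$ changes it by at most another $\omega h$. Therefore $\mathbb E\|w'\xi'\|_2^2\ge\omega^2h$.

Apply Jensen's inequality in an eigenbasis of $w'$, using $\mathbb E\|\xi'\|_2^2\le h$. Since the covariance of $\xi'$ has norm at most $2\eta\Lambda\le\Lambda$, we obtain
$$\omega^{2j}h\le\mathbb E\|w'^j\xi'\|_2^2\le\Lambda\operatorname{tr}w'^{2j}.\tag{3}$$

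*Step 4: bounding the trace.* We use a level-set estimate in the spirit of [BL06]. By maximality, $\sum_{a,b\in S}w'_{ab}\le\phi|S|$ whenever $|S|\le s$. Let $z\ge0$ have at most $s$ nonzero entries. Integrating over its level sets gives $\sum w'_{ab}\min(z_a,z_b)^2\le\phi\|z\|_2^2$. Also $\sum w'_{ab}\max(z_a,z_b)^2\le2\|z\|_2^2$. By Cauchy–Schwarz, every principal submatrix of $w'$ of size at most $s$ has norm at most $\sqrt{2\phi}$.

Now let $z\ge0$ satisfy $\|z\|_1\le1$. There are at most $s$ coordinates where $z$ or $w'z$ exceeds $2/s$. Outside them, each of the two vectors has Euclidean norm at most $\sqrt{2/s}$. Thus
$$\|w'z\|_2\le\sqrt{2\phi}\,\|z\|_2+2\sqrt{2/s}.$$
Iterating from a standard basis vector $e_a$ gives
$$\sqrt\Lambda\,\|w'^je_a\|_2\le\sqrt\Lambda\big((2\phi)^{j/2}+6/\sqrt s\big)\le\Big(\frac12+\frac6{\sqrt{200}}\Big)\omega^j<\omega^j.$$
Squaring and summing over $a$ contradicts (3). ■

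Iterating the lemma isolates a single edge.

**Lemma 14** *For every positive integer $K$ there is a constant $C_K$ such that the following holds for large $L$. Let $h\le L^K$ and $L^{-1/C_K}\le\eta\le1/2$. Each $u\in U$ carries a coin with unknown probability of heads $\pi_u$. There is an algorithm that makes at most $L^{0.1}$ adaptive tosses and outputs at most one edge $uv$, with the following guarantee. If some matching has at least $\eta h$ edges with $\pi_u\ge\eta$ and $v\in Z$, then the output satisfies*
$$\mathbb E\big[\pi_u\mathbf 1[v\in Z]\big]\ge\eta^{C_K},$$
*where no output counts as zero.*

**Proof** Let $f=\pi/\eta$ and $q=\lceil L^{0.05}\rceil$. Choose $u\in U$ uniformly and toss its coin. Record $|U|e_u/\eta$ on heads and $0$ on tails. The average of $q$ such vectors is an observation with $\Lambda=\eta^{-2}\max(1,h/q)$.

A *round* applies Lemma 13 with $k=100K$ and with $\eta^2$ in place of both $\eta$ and $\kappa_0$. It then passes to the block containing a uniformly random vertex. With probability at least $\eta^{O(K)}$, this block satisfies the present hypothesis with $\eta^{O(K)}$ in place of $\eta$.

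If $h>q$, the block has size at most $\eta^{-O(1)}hL^{-0.04}\le hL^{-0.03}$. If $h\le q$, it has size at most $\eta^{-O(1)}$, and we stop. There are thus $O(K)$ rounds. For large $C_K$, the updated values of $\eta$ stay large enough for these estimates, and the number of tosses is $q\,\eta^{-O_K(1)}\le L^{0.1}$.

With probability at least $\eta^{O_K(1)}$, the last block contains an edge with $\pi_u\ge\eta^{O_K(1)}$ and $v\in Z$. Its size is at most $\eta^{-O_K(1)}$. Output a uniformly random edge of this block, if it has one. ■

### 4.4 Functions that can be estimated

Fix $t\in[\gamma,L^3]$, and let $y$ and $\delta$ be as in Definition 10. Then $\delta\ge L^{-7}$ and $\sum y_v=n/t\le n/\delta$. Put
$$\tau=A\sqrt t/L^2,\qquad D=L/20.$$
The large constant $A$ is chosen after all other constants, and $n$ is then taken large. In particular $L^{-2}\le\tau=o(1)$. Implied constants may depend on $\gamma$, but not on $A$, $t$ or $P$.

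A finite sum $F(y)=\sum_c\lambda_ce^{-\tau\langle c,y\rangle}$ has *cost at most $d$* and *footprint* $\varphi\in[0,1]^V$ if $\sum|\lambda_c|\le e^d$ and $0\le c\le d\varphi$ for all its exponents. Such a function is bounded by $e^d$.

Suppose we substitute such functions into a polynomial $Q$, and give each variable its cost as a weight. The result has cost at most the weighted degree of $Q$ plus $\max(0,\ln\|Q\|)$. Its footprint is the coordinatewise maximum of the footprints.

The *main sample* is a Poisson sample $X$ with means $D\tau y_v$. Its expected size is $An/(20\sqrt t\,L)$.

**Lemma 15** *Let $F_1,F_2,\dots$ be finitely many functions of cost at most $D$, whose footprints add up to at most $L^{O(1)}$ in each coordinate. From the main sample one can estimate $\sum F_i(y)$ to within $n^{0.7}$, with failure probability at most $n^{-0.2}$.*

**Proof** Replace each $e^{-\tau\langle c,y\rangle}$ by its unbiased estimator $\prod_v(1-c_v/D)^{X_v}$, and call the total $\hat F$. Increasing $X_v$ by one changes such a product by at most $c_v/D$. It therefore changes $\hat F$ by at most $e^DL^{O(1)}$. The Poisson Poincaré inequality gives
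$$\mathrm{Var}\,\hat F\le\sum_v\mathbb EX_v\cdot\mathbb E\big(\hat F(X+e_v)-\hat F(X)\big)^2\le n^{1.1}L^{O(1)}.$$
Now apply Chebyshev's inequality. ■

We use two standard polynomials. The first is
$$\Phi_k(z)=\frac{1-T_k(1-2z)}{2k^2z},\qquad\text{so that}\qquad\Phi_k(\sin^2\theta)=\frac{\sin^2k\theta}{k^2\sin^2\theta}.$$
It has degree less than $k$ and norm $e^{O(k)}$. On $[0,1]$ it satisfies
$$\max(0,1-k^2z)\le\Phi_k(z)\le\min\big(1,1/(k^2z)\big).\tag{4}$$
The second is $\mathrm{Tail}_{N,\theta}(z)=\Pr[\mathrm{Bin}(N,z)\ge\theta N]$. It has degree at most $N$ and norm at most $3^N$.

**Lemma 16** *There are functions $\mathrm{lo},\mathrm{hi}:[0,\infty)\to[0,1]$ of a single coordinate, each of cost at most $D/4$, and a number $\beta=\exp(-\Omega(\sqrt A\,t^{1/4}))$, such that:*

- *$\mathrm{lo}\ge3/4$ on $[0,1]$, and $\mathrm{lo}\le\beta$ on $[1+\gamma/8,\infty)$;*
- *$\mathrm{hi}\le\beta$ on $[0,1+\gamma/8]$, and $\mathrm{hi}\ge3/4$ on $[1+\gamma/4,\infty)$.*

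**Proof** Let $k=\lceil\tau^{-1/2}\rceil$. The function $z\mapsto\Phi_k(1-e^{-\tau z})$ takes values in $[0,1]$ and has cost $O(k)$. On $[0,4]$ it converges uniformly to $\sin^2(\sqrt z)/z$, which is strictly decreasing there and exceeds $1/3$ at $z=2$. On $[4,\infty)$ it is at most $1/4+o(1)$, by (4).

For fixed $1\le a<b\le2$, its values on $[0,a]$ and on $[b,\infty)$ are therefore separated by a constant gap. Compose it with $\mathrm{Tail}_{N,\theta}$ or $1-\mathrm{Tail}_{N,\theta}$, where $\theta$ is the middle of the gap and $N$ is a small constant times $L/k$. Since $L/k=\Theta(\sqrt A\,t^{1/4})$, Hoeffding's inequality finishes the proof. ■

Call $t$ *small* if $t\le(\ln L)^5$, and *large* otherwise. We will use three facts.

- For small $t$, we have $1/\delta=L^{o(1)}$.
- For large $t$, we have $\beta=L^{-\omega(1)}$.
- By choosing $A$ large, we can make $\beta$ smaller than any prescribed constant power of $\delta$, for all $t\ge\gamma$ at once.

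Let $E$ be a set of pairs $u\prec v$ in which each element occurs at most $L^{O(1)}$ times. Its *edge statistic* is $\sum_{E}\mathrm{hi}(y_u)\,\mathrm{lo}(y_v)$, and Lemma 15 applies to it. It is at most $\beta|E|$ when $y$ is monotone. It is always at least half the number of pairs with $y_u\ge1+\gamma/4$ and $y_v\le1$.

Finally, let $\rho=L^{-C_2}$, for a constant $C_2\ge2$ fixed below, and put
$$\tilde y_u=(1-e^{-\rho y_u})/\rho.$$
This function has cost $O(\ln L)$ and satisfies $0\le\tilde y_u\le\min(y_u,1/\rho)$. If $y_u\ge1+\gamma$, then $\tilde y_u\ge1+\gamma-o(1)$.

### 4.5 The test for one scale

**Proof of Lemma 11** We construct $L^{O(1)}$ statistics, independently of the main sample. Each comes with an upper bound for monotone inputs and a lower bound for certain $t$-bad inputs, and the two bounds differ by at least $n^{1-o(1)}$. The test estimates all the statistics by Lemma 15, and rejects if some estimate exceeds the midpoint of its two bounds. All the estimates are accurate with probability $1-o(1)$, so we analyze only the true values.

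**Averaging over successors.** Choose numbers $a_{uw}\ge0$, for $u\preceq w$, that minimize $\sum a_{uw}^2$ subject to
$$\sum_wa_{uw}=1\ \text{ for all }u,\qquad\sum_ua_{uw}\le10/\delta\ \text{ for all }w.$$
The choice $a_{uu}=1$ is feasible. Let $\alpha_u=\max_wa_{uw}$, and let $W$ be the set of elements whose inequality is strict. Then $|V\setminus W|\le\delta n/10$.

If $u\preceq v\in W$, then $a_{uv}=\alpha_u$. Otherwise, moving a little weight from a largest entry of row $u$ to $v$ would decrease the objective. Consequently
$$|\{v\in W:u\preceq v\}|\le1/\alpha_u,\qquad\sum_{u\preceq v}\alpha_u\le10/\delta\quad(v\in W).\tag{5}$$

Put $\bar y_u=\sum_wa_{uw}y_w$. If $y$ is monotone, then $y_u\le\bar y_u$. In every case $\sum\bar y_u\le10n/\delta^2$. So, with $B=100/\delta^3$, at most $\delta n/10$ elements have $\bar y_u>B$.

For small $t$, let $\zeta=c_1\delta^{28}$, where $c_1$ is a small constant. For large $t$, let $\zeta=L^{-3/2}$. Divide the elements into three classes:
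$$\text{I}:\ \alpha_u>\zeta,\qquad\text{II}:\ L^{-3/2}<\alpha_u\le\zeta,\qquad\text{III}:\ \alpha_u\le L^{-3/2}.$$
If $M$ witnesses that the input is $t$-bad, then at least $0.8|M|$ of its pairs have $v\in W$ and $\bar y_u\le B$. At least $|M|/4$ of these have $u$ in the same class, which we call *responsible*. We give statistics for each class.

**Class I.** Use the edge statistic of the pairs $u\prec v\in W$ with $u$ in class I. By (5), there are at most $n/\zeta$ such pairs, and each element occurs at most $L^{O(1)}$ times. For monotone inputs the statistic is at most $\beta n/\zeta\le\delta n/16$. If the class is responsible, it is at least $\delta n/8$.

**Class II.** This class is empty for large $t$, so let $t$ be small. For $u$ in the class, define
$$k_u=\Big\lfloor\sqrt{\frac{\gamma\alpha_u}{10\tau B}}\Big\rfloor,\qquad z_u=1-e^{-\tau\bar y_u/\alpha_u},\qquad\psi_u=(1-z_u)\Phi_{k_u}(z_u),$$
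$$b_u=\frac{\gamma}{22B}\big(\psi_u\tilde y_u-1-\gamma/2\big).$$
Here $L^{1/5}\le k_u\le L\sqrt{\alpha_u}$. The function $z_u$ has cost $1$ and footprint $(a_{uw}/\alpha_u)_w$. Hence $b_u$ has cost at most an integer $d_u=O(L\sqrt{\alpha_u})$. With $g=\gamma^2/(88B)$, the following hold.

- (a) Always $b_u\ge-1/2$. If $y_u\le1+\gamma/4$, then $b_u\le-g$.
- (b) If $y$ is monotone, then $b_u\le1/2$.
- (c) If $y_u\ge1+\gamma$ and $\bar y_u\le B$, then $b_u\ge g$.

Part (a) follows from $0\le\psi_u\le1$. For (b), combine (4) with $z_u/(1-z_u)\ge\tau\bar y_u/\alpha_u$ to get
$$\psi_u\tilde y_u\le\psi_u\bar y_u\le\frac{\alpha_u}{\tau k_u^2}\le\frac{11B}\gamma.$$
For (c), we have $k_u^2z_u\le\gamma/10$. So $\psi_u\ge1-\gamma/10-o(1)$, and $\psi_u\tilde y_u\ge1+3\gamma/4$.

For each $v\in W$, greedily divide its class II predecessors into groups $\Gamma$ with $\sum_{u\in\Gamma}\alpha_u\le2\zeta$. By (5), $11/(\delta\zeta)$ groups suffice. For each group, take $Q_\Gamma$ from Lemma 12, with parameters $d_u,g,\zeta$ and $T=\lceil L\zeta^{1/8}\rceil$. Put
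$$G_\Gamma=Q_\Gamma\big((b_u)_{u\in\Gamma}\big)^2+\sum_{u\in\Gamma}b_u^{2\lceil\log_2(1/\alpha_u)\rceil}\ \ge0.$$
The statistic is the sum of $G_\Gamma\cdot\mathrm{lo}(y_v)$ over all $v\in W$ and all groups of $v$.

The cost of $G_\Gamma$ is $O(L\zeta^{1/8}\ln(1/\zeta)+\ln L)$, which is at most $D/2$ when $c_1$ is small. By (5), each $u$ lies in at most $L^{3/2}$ groups. Also $\sum_ua_{uw}/\alpha_u\le10L^{3/2}/\delta$, where the sum is over class II. So the footprints add up to $L^{O(1)}$, and Lemma 15 applies.

Suppose $y$ is monotone. Then $|b_u|\le1/2$, so the second part of $G_\Gamma$ is at most $\sum_{u\in\Gamma}\alpha_u^2\le2\zeta^2$, and $G_\Gamma\le2$. If $y_v\ge1+\gamma/8$, the term of the statistic is at most $2\beta$. Otherwise every $b_u$ in the group is at most $-g$. Since $\sum_{u\in\Gamma}d_u^2=O(\zeta L^2)$, Lemma 12 then gives $G_\Gamma=O(\zeta^{3/2}\delta^{-12})$. The statistic is thus at most
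$$\frac{11n}{\delta\zeta}\Big(O(\zeta^{3/2}\delta^{-12})+2\beta\Big)\le\frac{\delta n}{256},$$
when $c_1$ is small and $A$ is large.

Suppose the class is responsible. Take one of its pairs $u\prec v$, and the group $\Gamma$ of $v$ that contains $u$. If some $u'\in\Gamma$ has $b_{u'}>1$, then $G_\Gamma\ge1$. Otherwise, (a), (c) and Lemma 12 give $G_\Gamma\ge1/16$. Since $\mathrm{lo}(y_v)\ge3/4$ and different pairs have different $v$, the statistic is at least $\delta n/128$.

**Class III.** We proceed in four steps.

*Step 1: estimating the averages.* Take a Poisson sample $X'$ with means $y_w/L$. Its expected size is $n/(tL)$. Let $U$ consist of the class III elements with $L\sum_wa_{uw}X'_w\le2B$.

This sum has mean $\bar y_u$, and its coefficients are at most $L^{-1/2}$. Call a class III element *misplaced* if $\bar y_u\le B$ and $u\notin U$, or if $\bar y_u\ge3B$ and $u\in U$. By a Chernoff bound, each is misplaced with probability at most $e^{-\sqrt L}$. So with probability $1-o(1)$, at most $n_1=ne^{-L^{0.4}}$ are misplaced.

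Fix such an outcome. If the class is responsible, at least $|M|/5$ pairs of $M$ have $u\in U$. If $y$ is monotone, all but $n_1$ elements of $U$ have $\tilde y_u\le3B$.

*Step 2: excluding large values.* Let $N=\lceil L^{0.1}\rceil$, and include the statistic
$$\sum_{u\in U}\Big(\frac{\tilde y_u}{6B}\Big)^N,$$
whose terms have cost $o(L)$. For monotone inputs it is at most $n2^{-N}+n_1\rho^{-N}\le2n2^{-N}$. We take $4n2^{-N}$ as its other bound, so inputs that reach this value are rejected.

Call $u\in U$ *wild* if $\tilde y_u>6B$. We may now assume that at most $4n2^{-N}$ elements are wild. For monotone inputs, at most $n_1$ are wild.

*Step 3: forming blocks.* Consider the bipartite graph between $U$ and a separate copy of $V$, with edges $u\prec v$. It has $h\in[n,2n]$ vertices. Choose a constant integer $r\ge4$ with
$$(\kappa/10)^{16/r}(1+3\gamma/4)\ge1+\gamma/2,$$
and put
$$f_u=\Big(\frac{\tilde y_u}{1+3\gamma/4}\Big)^r,\qquad Z=\{v:y_v\le1\}.$$
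To make an observation, take $r$ independent Poisson samples with means $\rho y_v$. Record $(\rho(1+3\gamma/4))^{-r}$ at each $u\in U$ that occurs in all of them, and $0$ elsewhere. The coordinates are independent and have means $f_u$, so we may take $\Lambda=\rho^{-2r}$.

Apply Lemma 13 with $k=1$, $\kappa_0=\kappa/10$ and $\eta=(6B)^{-2r}/2$. We check its hypothesis when the class is responsible. First,
$$\|f\|_2^2\le n(6B)^{2r}+4n2^{-N}\rho^{-2r}\le h/\eta.$$
The pairs from Step 1 are $1$-good, and there are at least $|M|/5\ge\eta h$ of them. Each of $\sum_u\min(1,\sqrt{f_u})$ and $|V\setminus Z|$ is at most $\sum_v\min(1,y_v^2)\le|M|/\kappa$. This gives the remaining condition.

The resulting $\eta'$ is at least $\delta^{O(1)}$ and does not depend on $\rho$. Run the algorithm $\lceil3/\eta'\rceil$ times. This takes $O(\eta'^{-2}\rho n/t)$ samples in expectation, and we fix $C_2$ so that this is at most $n/(tL)$. All blocks have size at most $L^K$, for a constant $K$.

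If the class is responsible, then with probability at least $1-e^{-3}$ some run *succeeds*, meaning that its rich blocks cover at least $\eta'n$ vertices. By the choice of $r$, the $\kappa_0^{16}$-good edges satisfy $\tilde y_u\ge1+\gamma/2$ and $y_v\le1$.

*Step 4: testing the blocks.* We include one statistic for each run.

For large $t$, use the edge statistic of all edges inside blocks. It is at most $\beta nL^K=nL^{-\omega(1)}$ for monotone inputs. For a successful run it is at least $\eta'^2n/2\ge nL^{-O(1)}$.

For small $t$, put
$$\pi_u=\mathrm{Tail}_{N,\theta}\Big(\frac{\tilde y_u}{6B}\Big),\qquad\theta=\frac{1+\gamma/4}{6B}.$$
This function has cost $O(N\ln L)$. If $u$ is not wild, then $\pi_u\in[0,1]$. In that case, since $B=L^{o(1)}$, Hoeffding's inequality gives $\pi_u\le1/L$ when $\tilde y_u\le1+\gamma/8$, and $\pi_u\ge1/2$ when $\tilde y_u\ge1+\gamma/2$.

For a block $S$, consider the algorithm of Lemma 14 on $S$ with parameter $\eta'=L^{-o(1)}$. We do not run this algorithm. We use only the polynomials $p_{uv}(\pi)$ that give the probability that it outputs $uv$. They have degree at most $N$. Each toss splits a term into multiples of $\pi_u$ and $1-\pi_u$, so $\sum_{uv}\|p_{uv}\|\le3^N$. Define
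$$F_S=\sum_{uv\text{ in }S}p_{uv}(\pi)\,\pi_u\,\mathrm{lo}(y_v).$$
This function has cost at most $D/4+O(N^2\ln L)$. Since $\mathrm{lo}\in[0,1]$, we have $|F_S|\le e^{O(N^2\ln L)}$ even when $S$ contains wild vertices. The statistic is $\sum_S|S|F_S^2$. Each element of $P$ lies in at most two blocks, so Lemma 15 applies.

Suppose $y$ is monotone. In a block without wild vertices, every edge has $\pi_u\mathrm{lo}(y_v)\le\beta+1/L$, and so $0\le F_S\le\beta+1/L$. The statistic is therefore at most
$$2n(\beta+1/L)^2+n_1L^Ke^{O(N^2\ln L)}\le2n(\beta+1/L)^2+n/L.\tag{6}$$

Suppose the run succeeded. Blocks with wild vertices cover at most $4n2^{-N}L^K\le\eta'n/2$ vertices. In every other rich block, Lemma 14 gives $F_S\ge\frac34\eta'^{C_K}$. The statistic is thus at least
$$\eta'^{2C_K+1}n/4\ge\delta^{O(1)}n.$$
For large $A$ this is at least twice (6), because $1/\delta=L^{o(1)}$.

Altogether, a monotone input is rejected with probability $o(1)$, and a $t$-bad input is accepted with probability at most $e^{-3}+o(1)$. The expected number of samples is $O_\epsilon(n/(\sqrt t\,L))$. This proves Lemma 11, and with it Theorem 9. ■

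### 4.6 About the optimality of the testers

Theorems 3 and 7 match up to absolute constants. Corollary 6 and Theorem 9 give the following.

**Corollary 17** *For every fixed $\epsilon\in(0,\epsilon_0]$, the largest sample complexity of $\epsilon$-testing monotonicity, over all posets on $n$ elements, is $\Theta(n/\log n)$.*

The tester of Theorem 7 is explicit. The tester of Theorem 9 relies on the minimax theorem. We claim no bound on its running time, and our constant $C_\epsilon$ grows rapidly as $\epsilon$ decreases. We leave open whether the matching remains the hardest poset when $\epsilon$ tends to zero with $n$.

## References

[ABS10] S. Arora, B. Barak, and D. Steurer. Subexponential algorithms for unique games and related problems. In *FOCS*, 2010.

[ADK15] J. Acharya, C. Daskalakis, and G. Kamath. Optimal testing for properties of distributions. In *NIPS*, 2015.

[AGP+19] M. Aliakbarpour, T. Gouleakis, J. Peebles, R. Rubinfeld, and A. Yodpinyanee. Towards testing monotonicity of distributions over general posets. In *COLT*, pages 34–82, 2019. arXiv:1907.03182.

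[Amb06] A. Ambainis. Quantum search with variable times. arXiv:quant-ph/0609168, 2006.

[BCG17] G. Blanchard, A. Carpentier, and M. Gutzeit. Minimax Euclidean separation rates for testing convex hypotheses in $\mathbb R^d$. arXiv:1702.03760, 2017.

[BFRV10] A. Bhattacharyya, E. Fischer, R. Rubinfeld, and P. Valiant. Testing monotonicity of distributions over general partial orders. *ECCC*, TR10-027, 2010. Also in *ICS*, pages 239–252, 2011.

[BJ25] A. Belovs and S. Jeffery. Space-efficient quantum error reduction without log factors. arXiv:2502.09249, 2025.

[BJY23] A. Belovs, S. Jeffery, and D. Yolcu. Taming quantum time complexity. arXiv:2311.15873, 2023.

[BKR04] T. Batu, R. Kumar, and R. Rubinfeld. Sublinear algorithms for testing monotone and unimodal distributions. In *STOC*, pages 381–390, 2004.

[BL06] Y. Bilu and N. Linial. Lifts, discrepancy and nearly optimal spectral gap. *Combinatorica*, 26(5), 2006.

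[BRS11] B. Barak, P. Raghavendra, and D. Steurer. Rounding semidefinite programming hierarchies via global correlation. In *FOCS*, 2011.

[CKZ23] Y. Cheng, D. M. Kane, and Z. Zheng. New lower bounds for testing monotonicity and log concavity of distributions. arXiv:2308.00089, 2023.

[EM22] A. El Alaoui and A. Montanari. An information-theoretic view of stochastic localization. *IEEE Transactions on Information Theory*, 68(11), 2022.

[FH24] R. Ferreira Pinto Jr. and N. Harms. Testing support size more efficiently than learning histograms. arXiv:2410.18915, 2024.

[HMW03] P. Høyer, M. Mosca, and R. de Wolf. Quantum search on bounded-error inputs. In *ICALP*, 2003.

[JHW18] J. Jiao, Y. Han, and T. Weissman. Minimax estimation of the $L_1$ distance. *IEEE Transactions on Information Theory*, 64(10), 2018.

[JN02] A. Juditsky and A. Nemirovski. On nonparametric tests of positivity/monotonicity/convexity. *Annals of Statistics*, 30(2), 2002.

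[Wan26] Q. Wang. Optimal support size testing. arXiv:2610.18723, 2026.

[WY19] Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 47(2), 2019.
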